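\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=30truemm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\cone}{cone}
\def\R{\mathbb{R}}
\def\Sym{\mathbb{S}}
\def\K{\mathbb{K}}
\def\E{\mathbb{E}}
\def\M{\mathbb{M}}
\def\Lor{\mathbb{L}}
\def\C{\mathcal{C}}
\def\Q{\mathcal{Q}}
\def\U{\mathcal{U}}
\def\CP{\mathcal{CP}}
\def\COP{\mathcal{COP}}
\def\DNN{\mathcal{DNN}}
\def\SEP{\mathcal{SEP}}
\def\KKr{\mathcal{K}_{\rm Kr}}

\title{The tightest congruence-compatible semidefinite\\ generalization of the doubly nonnegative cone}
\author{Claude}
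\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Several generalized doubly nonnegative cones have been proposed as relaxations of the completely positive cone over a symmetric cone. We determine how strong such a relaxation can be if it is semidefinite representable and independent of coordinates. We work over direct products of real positive semidefinite cones and consider families of relaxations, one for each choice of matrix orders, that are compatible with all blockwise congruences, including those between different orders. Every such family of spectrahedral shadows, whatever its size, contains the cone given by the Shor and Kronecker product constraints, and this cone is itself such a family. The result extends to forms of every degree and has an explicit counterpart for rank constraints. We also prove that every compatible family of spectrahedral shadows has equivariant semidefinite lifts. For a fixed degree, their size is at most a polynomial factor larger than that of an arbitrary lift at twice the orders. The same method shows that a family of semidefinite separability criteria that respects local filtering, also between different dimensions, cannot detect any state with a positive partial transpose.
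\end{abstract}

\section{Introduction}\label{sec:intro}
Many nonconvex quadratic problems can be written as linear problems over the generalized completely positive cone
\[
\CP(\K)=\cone\{xx^\top\mid x\in\K\},
\]
whose dual $\COP(\K)$ consists of the quadratic forms that are nonnegative on $\K$. Quadratically constrained quadratic programs~\cite{BD2012} and rank-constrained semidefinite programs~\cite{BMP2016} lead to cones $\K$ built from a nonnegative orthant and second-order or positive semidefinite cones. If $\K$ is a symmetric cone of rank at least five, $\CP(\K)$ is not a spectrahedral shadow~\cite{BKT,Nishijima2026}. Semidefinite programming (SDP) can then handle only a relaxation of it.

For the orthant, the standard relaxation is the doubly nonnegative (DNN) cone. Nishijima and Nakata~\cite{NN} compared three generalized DNN (GDNN) cones. The ZVP- and NN-type cones come from the hierarchies in~\cite{ZVP2006} and~\cite{NNhier}, and the BD-type cone is due to Burer and Dong~\cite{BD2012}. The NN-type cone was the tightest in their study, but it is described by a matrix of order $O(n^2)$, where $n=\dim\K$, and it quickly exhausted the available memory. Their comparison raises a more basic question. Is there a distinguished GDNN cone, and how strong can a semidefinite one be?

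The question needs a restriction, because the higher levels of both hierarchies converge to $\CP(\K)$. However, these hierarchies are built from a chosen interior point of $\K$, whereas $\CP(\K)$ involves no such choice. We therefore consider relaxations that do not depend on coordinates. Let $\K$ be a direct product of $N$ real positive semidefinite cones, viewed as a cone of block diagonal matrices $X$. We ask for one relaxation for each choice of block orders, such that every blockwise congruence $X\mapsto AXA^\top$, with $A$ possibly rectangular, maps relaxation into relaxation. We call such a family \emph{compatible}. The cones $\CP(\K)$, the Shor relaxation, and the BD-type cone all form compatible families.

Our main result (Theorem~\ref{thm:main}) is that \emph{there is a tightest compatible family of semidefinite relaxations, with no restriction on the size of the SDPs.} It is obtained by linearizing the two inequalities
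\begin{equation}\label{eq:intro}
\vect(X)\vect(X)^\top\succeq O,\qquad X\otimes X\succeq O .
\end{equation}
We call it the Kronecker-type GDNN cone. It reduces to the DNN cone on the orthant, it is contained in both the ZVP- and BD-type cones, and its blocks have order at most $2n$. The theorem holds for forms of every degree. It follows from a statement about arbitrary SDPs (Theorem~\ref{thm:collapse}): if a form has no certificate of Kronecker type, then at all sufficiently large orders every sound semidefinite certificate system fails on some congruent copy of it.

The method also describes the other compatible families. Each compatible family of spectrahedral shadows has equivariant lifts, at a polynomial cost for a fixed degree (Theorem~\ref{thm:equivariant}), and the increasing limits of such families are characterized by a sum-of-squares condition (Theorem~\ref{thm:limits}). We then treat three special settings. For a single matrix of rank at most $r\ge2$, we find the tightest compatible semidefinite relaxation explicitly (Theorem~\ref{thm:rank}). For products of second-order cones, we find the best relaxation that a compatible semidefinite family yields through a linear matrix inequality, and we confirm \cite[Conjecture~5.1]{NN} along the way (Theorem~\ref{thm:soc}). For separable states, the positive partial transpose (PPT) criterion is the strongest semidefinite criterion compatible with local filtering across dimensions (Theorem~\ref{thm:ppt}).

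The constraints \eqref{eq:intro} are not new. The first is the Shor constraint, and the second was developed by Anstreicher~\cite{Anstreicher2017}; our contribution is their optimality. The closest earlier result we know is that of Dickinson et al.~\cite{DDGH2013}: if all diagonal scalings of a matrix lie in a fixed level of Parrilo's hierarchy, then the matrix lies in the zeroth level. That theorem needs no increase of order, but it concerns one particular hierarchy. Lee, Raghavendra, and Steurer~\cite{LRS2015} proved the optimality of sum-of-squares relaxations for constraint satisfaction problems among SDPs of polynomial size. Equivariant lifts were studied in~\cite{FSP2015}, and convex sets that are compatible across dimensions in~\cite{LC}. For permutation symmetry, equivariance can have a superpolynomial cost in the case of linear lifts~\cite{KPT2012}.

Our proofs rest on the factorization of lifts~\cite{GPT2013} and on the rescaling argument at a generic point due to Scheiderer~\cite{Scheiderer2018}, in the form used by Fawzi~\cite{Fawzi2021}. Those papers use the argument to exclude exact representations. We use congruences between different orders to apply it to inexact relaxations, we keep track of the size of the lift, and we identify the resulting cone by Gaussian averaging.

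Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:gdnn} states our requirements and defines the Kronecker-type cone. Section~\ref{sec:analysis} proves the general theorems, and Section~\ref{sec:special} treats the special settings. Section~\ref{sec:conclusion} discusses the limits of the results.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\Sym^n$ for the real symmetric matrices of order $n$, $\Sym^n_+$ for the positive semidefinite cone, and $\C^*$ for the dual of a cone $\C$. The symbol $\otimes$ is the Kronecker product, with $X^{\otimes0}=1$. For symmetric $X$ we have $\vect(B)^\top(X\otimes X)\vect(B)=\tr(B^\top XBX)$. We abbreviate ``sum of squares'' to SOS. The SOS forms of a given degree form a closed cone. If a form of degree $2d$ is a sum of squares of polynomials, these polynomials are forms of degree $d$.

Fix positive integers $N$ and $d$. An \emph{order} is a vector $k=(k_1,\dots,k_N)$ of positive integers, and $\mathbf 1=(1,\dots,1)$. For orders $k$ and $l$, let
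\begin{align*}
\E_k&=\{\Diag(X_1,\dots,X_N)\mid X_h\in\Sym^{k_h}\},\qquad \K_k=\{X\in\E_k\mid X\succeq O\},\\
\M_{k,l}&=\{\Diag(A_1,\dots,A_N)\mid A_h\in\R^{k_h\times l_h}\}.
\end{align*}
In particular, $\K_{\mathbf 1}=\R^N_+$. We write $[A;A']$ and $[A,A']$ for vertical and horizontal concatenation, carried out in each diagonal block separately.

Let $H_k$ be the space of forms of degree $d$ on $\E_k$. The value of a functional $Z\in H_k^*$ at $q\in H_k$ is written $Z[q]$, and $Z$ is applied to matrices of forms entrywise. Let $\delta_X$ denote evaluation at $X$, and put
\[
\CP(\K_k)=\cone\{\delta_X\mid X\in\K_k\},\qquad \COP(\K_k)=\{q\in H_k\mid q\ge0\text{ on }\K_k\}.
\]
When $d=2$, let $x\in\R^n$ be the coordinate vector of $X$ in an orthonormal basis of $\E_k$. Identifying $Z$ with the matrix $Z[xx^\top]\in\Sym^n$ recovers the cones of Section~\ref{sec:intro}.

For $A\in\M_{k,l}$, $q\in H_k$, and $Z\in H_l^*$, define $q^A\in H_l$ and $A\cdot Z\in H_k^*$ by
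\[
q^A(X)=q(AXA^\top),\qquad (A\cdot Z)[q]=Z[q^A].
\]
Then $(q^B)^A=q^{BA}$, and $Z[q^A]$ is a form of degree $2d$ in $A$.

\subsection{Semidefinite lifts}
A \emph{lift of size $s$} of a cone $\C$ in a finite-dimensional space $V$ is a linear subspace $\Q\subseteq V\times\Sym^s$ such that
\[
\C=\{z\mid (z,\Lambda)\in\Q\text{ for some }\Lambda\succeq O\}.
\]
The lift is \emph{strict} if $\Q$ contains a pair with $\Lambda\succ O$. We allow $s=0$, in which case $\C$ is a subspace. A closed convex cone has a lift exactly when it is a spectrahedral shadow. Having a lift is preserved by linear images, linear preimages, and finite intersections.

\begin{lemma}\label{lem:dual}
A cone with a lift of size $s$ has a strict lift of size at most $s$. If $\Q$ is a strict lift of $\C$, then
\begin{equation}\label{eq:dual}
\C^*=\{q\mid \text{there is }G\succeq O\text{ with }\langle q,z\rangle=\langle G,\Lambda\rangle\text{ for all }(z,\Lambda)\in\Q\}.
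\end{equation}
In particular, $\C^*$ has a lift.
\end{lemma}

\begin{proof}
Choose a feasible $\Lambda\succeq O$ of maximal rank. Its range contains the range of every feasible matrix, so restricting to this range gives a strict lift. A strict lift meets the interior of $V\times\Sym^s_+$. Hence the dual of $\Q\cap(V\times\Sym^s_+)$ is $\Q^\perp+(\{0\}\times\Sym^s_+)$ by \cite[Corollary~16.4.2]{Rockafellar1970}, which gives \eqref{eq:dual}.
\end{proof}

We also use two standard facts. The first follows from cell decomposition by Nash maps~\cite{BCR1998}. The second is Parseval's identity for the Hermite expansion~\cite{Janson1997}.

\begin{lemma}\label{lem:choice}
If a semialgebraic set $S\subseteq\R^m\times\R^p$ projects onto $\R^m$, then $S$ contains the graph of a map $\R^m\to\R^p$ that is real analytic on an open set whose complement has Lebesgue measure zero.
\end{lemma}

\begin{lemma}\label{lem:hermite}
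Let $y$ be a centered Gaussian vector with covariance $\Sigma$, and let $g$ be a polynomial. Let $c_m=\mathrm{E}[\nabla^mg(y)]$ be the vector of expected partial derivatives, indexed by ordered $m$-tuples. Then
\[
\mathrm{E}[g(y)^2]=\sum_{m\ge0}\frac1{m!}\,c_m^\top\Sigma^{\otimes m}c_m .
\]
\end{lemma}

\section{Generalized Doubly Nonnegative Cones}\label{sec:gdnn}
\subsection{Compatible families}
\begin{definition}\label{def:family}
A family of closed convex cones $\C_k\subseteq H_k^*$, indexed by all orders $k$, is \emph{compatible} if $A\cdot\C_l\subseteq\C_k$ for all $k$, $l$, and $A\in\M_{k,l}$. It is \emph{semidefinite} if each $\C_k$ has a lift. It is a \emph{relaxation} if $\CP(\K_k)\subseteq\C_k$ for all $k$.
\end{definition}

Compatibility amounts to three requirements. The family must respect a change of basis in each block, the passage to principal submatrices, and padding with zeros. In dual terms,
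\begin{equation}\label{eq:compat}
q\in\C_k^*\quad\Longrightarrow\quad q^A\in\C_l^*\ \text{ for all }A\in\M_{k,l}.
\end{equation}
The lifts of a semidefinite family need not have any symmetry, and their sizes may grow arbitrarily fast.

\subsection{Kronecker-type generalized doubly nonnegative cone}
For $0\le j\le d/2$, let $w_j(X)$ be the vector of all monomials of degree $j$ in the coordinates of $\E_k$, and put $P_j(X)=w_j(X)w_j(X)^\top\otimes X^{\otimes(d-2j)}$.

\begin{definition}
The \emph{Kronecker-type GDNN cone} is
\[
\DNN_{\rm Kr}(\K_k)=\{Z\in H_k^*\mid Z[P_j]\succeq O\ (0\le j\le d/2)\}.
\]
We denote by $\KKr(\K_k)$ the conical hull of the forms
\begin{equation}\label{eq:gen}
p(X)^\top X^{\otimes(d-2j)}p(X),
\end{equation}
where $0\le j\le d/2$ and $p$ is a vector of forms of degree $j$.
\end{definition}

For $d=2$, the definition reads
\begin{equation}\label{eq:Kr2}
\DNN_{\rm Kr}(\K_k)=\{Z\mid Z[xx^\top]\succeq O,\ Z[X_g\otimes X_h]\succeq O\ (1\le g\le h\le N)\}.
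\end{equation}
Every block in \eqref{eq:Kr2} has order at most $2n$, where $n=\dim\E_k$. For $k=\mathbf 1$, \eqref{eq:Kr2} is the usual DNN cone.

\begin{lemma}\label{lem:Kr}
The cones $\DNN_{\rm Kr}(\K_k)$ and $\KKr(\K_k)$ are closed and mutually dual. The cones $\DNN_{\rm Kr}(\K_k)$ form a semidefinite compatible relaxation.
\end{lemma}

\begin{proof}
The definition gives a lift with $\Lambda=\Diag(Z[P_0],Z[P_1],\dots)$. Choose finitely many positive definite $X\in\K_k$ such that, for each $j$, the vectors $w_j(X)$ span their ambient space. The sum $Z$ of the corresponding $\delta_X$ satisfies $Z[P_j]\succ O$ for all $j$, so the lift is strict. By \eqref{eq:dual}, the dual cone consists of the forms $\sum_j\langle G_j,P_j\rangle$ with $G_j\succeq O$, and these are the elements of $\KKr(\K_k)$. This proves the first assertion.

The forms \eqref{eq:gen} are nonnegative on $\K_k$. The substitution $X\mapsto AXA^\top$ turns each of them into a form of the same type, because $(AXA^\top)^{\otimes m}=A^{\otimes m}X^{\otimes m}(A^{\otimes m})^\top$. This proves the second assertion.
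\end{proof}

\subsection{Inclusion relationship with the existing cones}
Let $d=2$. For a symmetric cone $\K$ with Jordan product $\circ$, the cone $\DNN_{\rm NN}(\K)$ is the dual of $\{q\mid q(w\circ w)\text{ is SOS in }w\}$. The cone $\DNN_{\rm BD}(\K)$ consists of the positive semidefinite $Z$ with $u^\top Zv\ge0$ for all $u,v\in\K$. By \cite[Section~4.2]{NN}, $\DNN_{\rm ZVP}(\K_k)$ consists of the positive semidefinite $Z$ such that $Z[X_{aa}X_{bb}]\ge0$ and $Z[X_{aa}X_{bb}-X_{ab}^2]\ge0$ for all indices $a\ne b$.

\begin{proposition}\label{prop:chain}
For $d=2$,
\[
\DNN_{\rm NN}(\K_k)\subseteq\DNN_{\rm Kr}(\K_k)\subseteq\DNN_{\rm ZVP}(\K_k)\cap\DNN_{\rm BD}(\K_k).
\]
\end{proposition}

\begin{proof}
The generators \eqref{eq:gen} are the squares of linear forms and the forms $\tr(B^\top XBX)$. At $X=W^2$ with $W\in\E_k$, the latter equal $\|WBW\|_F^2$. This gives the first inclusion. For $S,T\in\K_k$, the form $\langle S,X\rangle\langle T,X\rangle=\langle S\otimes T,X\otimes X\rangle$ lies in $\KKr(\K_k)$. Finally, $B=e_ae_b^\top-e_be_a^\top$ gives $\tr(B^\top XBX)=2(X_{aa}X_{bb}-X_{ab}^2)$.
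\end{proof}

\section{Analysis of Compatible Semidefinite Families}\label{sec:analysis}
\subsection{Polynomial factorizations}
The following proposition is a version of Scheiderer's rescaling argument~\cite{Scheiderer2018}. It allows an additional parameter $\tau$, and it does not increase the size of the factorization.

\begin{proposition}\label{prop:rescale}
Let $\C$ be a cone with a lift of size $s$, let $T$ be a nonempty countable set, and let $\Phi\colon\R^m\times T\to\C$ be polynomial in its first argument. Let $\mathcal F$ be the set of functions $f\colon\R^m\times T\to\R$ with the following property: for every $a\in\R^m$ and $\lambda>0$, there is $q\in\C^*$ such that
\[
\langle q,\Phi(y,\tau)\rangle=f(\lambda(y-a),\tau)\quad\text{for all }(y,\tau).
\]
Then there are functions $v_1,\dots,v_p\colon\R^m\times T\to\R^s$ with $p\le s$ such that
\begin{enumerate}[(i)]
\item each $v_i$ is a homogeneous polynomial in $y$, of a degree independent of $\tau$;
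\item each $f\in\mathcal F$ equals $\sum_{i,j}G_{ij}v_i^\top v_j$ for some $G\in\Sym^p_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:dual}, we may assume that the lift $\Q$ is strict. For each $\tau$, apply Lemma~\ref{lem:choice} to the set of $(y,R)\in\R^m\times\R^{s\times s}$ with $(\Phi(y,\tau),RR^\top)\in\Q$. This gives a map $R(y,\tau)$. Since $T$ is countable, there is a point $a$ at which all the maps $R(\cdot,\tau)$ are analytic. Let $\U$ be the span of the $s$ rows of $R$, regarded as functions $\R^m\times T\to\R^s$. By \eqref{eq:dual}, for each $q\in\C^*$ the function $\langle q,\Phi\rangle$ is a sum of squared norms of elements of $\U$.

Let $\U_j$ consist of the $u\in\U$ such that, for every $\tau$, all derivatives of $u(\cdot,\tau)$ of order less than $j$ vanish at $a$. Put $\U_\infty=\bigcap_j\U_j$. Choose $u_1,\dots,u_p\in\U$ and integers $o_1,\dots,o_p$ such that, for each $j$, the $u_i$ with $o_i=j$ form a basis of $\U_j$ modulo $\U_{j+1}$. Then $p\le s$, and the $u_i$ span $\U$ modulo $\U_\infty$. Define
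\[
u_i^\epsilon(y,\tau)=\epsilon^{-o_i}u_i(a+\epsilon y,\tau),\qquad v_i(y,\tau)=\lim_{\epsilon\downarrow0}u_i^\epsilon(y,\tau).
\]
Thus $v_i$ is the Taylor term of $u_i$ of degree $o_i$, which gives (i). The $v_i$ of a given degree are linearly independent by the choice of the $u_i$. Hence all the $v_i$ are linearly independent.

Let $f\in\mathcal F$ and $\epsilon>0$. Taking $\lambda=1/\epsilon$, we obtain $q_\epsilon\in\C^*$ with $f(y,\tau)=\langle q_\epsilon,\Phi(a+\epsilon y,\tau)\rangle$ for all $(y,\tau)$. For each $\tau$, the elements of $\U_\infty$ vanish near $a$ by analyticity. Hence there are matrices $G^\epsilon\in\Sym^p_+$, independent of $(y,\tau)$, such that
\begin{equation}\label{eq:eps}
f(y,\tau)=\sum_{i,j}G^\epsilon_{ij}\,u_i^\epsilon(y,\tau)^\top u_j^\epsilon(y,\tau)
\end{equation}
holds at each fixed $(y,\tau)$ for all sufficiently small $\epsilon$.

By linear independence, there is a finite set $\Omega\subseteq\R^m\times T$ for which the matrix $\Gamma=(\sum_\Omega v_i^\top v_j)_{i,j}$ is positive definite. Summing \eqref{eq:eps} over $\Omega$ gives $\langle G^\epsilon,\Gamma^\epsilon\rangle=\sum_\Omega f$ for small $\epsilon$, where $\Gamma^\epsilon\to\Gamma$. Therefore $G^\epsilon$ stays bounded as $\epsilon\downarrow0$. Passing to a convergent subsequence in \eqref{eq:eps} proves (ii).
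\end{proof}

Congruences between different orders supply all the translations and dilations that the proposition requires.

\begin{lemma}\label{lem:factor}
Let $\C\subseteq H_{k+l}^*$ have a lift of size $s$. Let $T\subseteq H_l^*$ be a nonempty countable set such that $[A;I]\cdot Z\in\C$ for all $A\in\M_{k,l}$ and $Z\in T$. Then there are $p\le s$ functions $v_i\colon\M_{k,l}\times T\to\R^s$, whose entries are forms of degree $d$ in $A$, with the following property. If $q\in H_k$ satisfies $q^B\in\C^*$ for all $B\in\M_{k,k+l}$, then for some $G\in\Sym^p_+$,
\[
Z[q^A]=\sum_{i,j}G_{ij}\,v_i(A,Z)^\top v_j(A,Z)\quad\text{for all }(A,Z)\in\M_{k,l}\times T.
\]
In particular, $Z[q^A]$ is SOS in $A$ for each $Z\in T$.
\end{lemma}

\begin{proof}
Put $\Phi(A,Z)=[A;I]\cdot Z$ and $f(A,Z)=Z[q^A]$. Given $A_0\in\M_{k,l}$ and $\lambda>0$, let $B=[\lambda I,-\lambda A_0]$. Since $B[A;I]=\lambda(A-A_0)$, we have
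\[
\Phi(A,Z)[q^B]=f(\lambda(A-A_0),Z).
\]
So Proposition~\ref{prop:rescale} applies to $f$. For fixed $Z$, the squares of the entries of the vectors $\sum_j(G^{1/2})_{ij}v_j$ add up to a form of degree $2d$. These entries are therefore forms of degree $d$, and they do not change if we delete the $v_j$ of other degrees.
\end{proof}

\subsection{Optimality of the Kronecker-type cone}
\begin{lemma}\label{lem:gauss}
A form $q\in H_k$ belongs to $\KKr(\K_k)$ if and only if, for every positive integer $r$, the form $q(YY^\top)$ is SOS in $Y\in\M_{k,r\mathbf 1}$.
\end{lemma}

\begin{proof}
At $X=YY^\top$, the form \eqref{eq:gen} equals $\|(Y^\top)^{\otimes(d-2j)}p(YY^\top)\|^2$. This proves the ``only if'' part.

For the converse, fix $r$ and $X\in\K_k$. Let $Y\in\M_{k,r\mathbf 1}$ be random, where the columns of its diagonal blocks are independent and those of the $h$th block have distribution $\mathcal N(0,X_h)$. The covariance $\Sigma(X)$ of the entries of $Y$ is block diagonal, with $r$ copies of each $X_h$. Hence
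\[
\Sigma(X)=\sum_tS_tXS_t^\top
\]
for finitely many matrices $S_t$ that do not depend on $X$.

Let $g$ be a form of degree $d$ in $Y$, and let $c_m(X)=\mathrm E[\nabla^mg(Y)]$. By Wick's formula, $c_m$ vanishes if $d-m$ is odd, and it is a vector of forms of degree $j$ in $X$ if $m=d-2j$. By Lemma~\ref{lem:hermite},
\[
\mathrm E[g(Y)^2]=\sum_m\frac1{m!}\sum_{t_1,\dots,t_m}p_{t_1\dots t_m}(X)^\top X^{\otimes m}\,p_{t_1\dots t_m}(X),
\]
where $p_{t_1\dots t_m}=(S_{t_1}\otimes\dots\otimes S_{t_m})^\top c_m$. The right-hand side is an element of $\KKr(\K_k)$.

If $q(YY^\top)$ is SOS, it follows that $q_r(X)=\mathrm E[q(YY^\top/r)]$ agrees on $\K_k$ with an element of $\KKr(\K_k)$. The $h$th block of $YY^\top/r$ is an average of $r$ independent, identically distributed matrices with mean $X_h$ and finite moments. Thus $YY^\top/r\to X$ in $L^d$, and $q_r(X)\to q(X)$ for every $X\in\K_k$. As $\K_k$ has nonempty interior, $q_r\to q$ in $H_k$. The cone $\KKr(\K_k)$ is closed, so it contains $q$.
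\end{proof}

The next theorem assumes no symmetry.

\begin{theorem}\label{thm:collapse}
Let $q\in H_k\setminus\KKr(\K_k)$. There is an integer $r$, depending only on $q$, with the following property. If $l_h\ge k_h+r$ for all $h$ and $\mathcal D\subseteq\COP(\K_l)$ is any cone with a lift, then $q^B\notin\mathcal D$ for some $B\in\M_{k,l}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gauss}, choose $r$ such that $q(YY^\top)$ is not SOS on $\M_{k,r\mathbf 1}$. Suppose that $q^B\in\mathcal D$ for all $B$. The cone $\C=\mathcal D^*$ has a lift, contains $\CP(\K_l)$, and satisfies $\mathcal D\subseteq\C^*$. Apply Lemma~\ref{lem:factor} to the orders $k$ and $l-k$, with $T=\{\delta_I\}$. It shows that $\delta_I[q^A]=q(AA^\top)$ is SOS on $\M_{k,l-k}$. Setting all but $r$ columns of each block of $A$ to zero gives a contradiction.
\end{proof}

For example, $\mathcal D$ may be any level of the ZVP- or NN-type hierarchy, and the level may depend on $l$ in an arbitrary way.

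\begin{theorem}\label{thm:main}
For all $N$ and $d$, the cones $\DNN_{\rm Kr}(\K_k)$ form the tightest semidefinite compatible relaxation. That is, they form such a family, and every such family $(\C_k)$ satisfies
\[
\DNN_{\rm Kr}(\K_k)\subseteq\C_k\quad\text{for all }k.
\]
\end{theorem}

\begin{proof}
The first assertion is part of Lemma~\ref{lem:Kr}. For the second, let $q\in\C_k^*$. For every $l$, the cone $\C_l^*$ has a lift and is contained in $\COP(\K_l)$. By \eqref{eq:compat}, it contains $q^B$ for all $B\in\M_{k,l}$. Theorem~\ref{thm:collapse} gives $q\in\KKr(\K_k)$. Taking duals completes the proof.
\end{proof}

For $d=2$ and $k=\mathbf 1$, this characterizes the classical DNN cone. It is the tightest relaxation of the completely positive cone of order $N$ that extends to a semidefinite compatible relaxation over products of $N$ positive semidefinite cones.

\subsection{Structure of all semidefinite compatible families}
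In this subsection, the families need not be relaxations. We call a lift $\Q\subseteq H_k^*\times\Sym^p$ \emph{equivariant} if there is a map $\rho\colon\M_{k,k}\to\R^{p\times p}$, whose entries are forms of degree $d$, such that $\rho(I)=I$, $\rho(BB')=\rho(B)\rho(B')$, and
\[
(Z,\Lambda)\in\Q\quad\Longrightarrow\quad(B\cdot Z,\ \rho(B)\Lambda\rho(B)^\top)\in\Q\quad\text{for all }B\in\M_{k,k}.
\]
The lift that defines $\DNN_{\rm Kr}(\K_k)$ is of this kind.

\begin{theorem}\label{thm:equivariant}
Let $(\C_k)$ be a compatible family. If $\C_{2k}$ has a lift of size $s$, then $\C_k$ has an equivariant lift of size at most
\[
s\binom{\kappa+d-1}{d},\qquad\text{where }\kappa=\sum_{h=1}^Nk_h^2 .
\]
In particular, every member of a semidefinite compatible family has an equivariant lift.
\end{theorem}

\begin{proof}
Let $T$ be a countable dense subset of $\C_k$. Apply Lemma~\ref{lem:factor} with $l=k$ and $\C=\C_{2k}$ to obtain the functions $v_i$. For $q\in H_k$, put $f_q(A,Z)=Z[q^A]$, and note that $f_{q^B}(A,Z)=f_q(BA,Z)$.

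Let $\U$ be the span of the functions $(A,Z)\mapsto v_i(BA,Z)$ over all $i$ and all $B\in\M_{k,k}$. It is stable under the substitutions $A\mapsto BA$. Each $v_i(BA,Z)$ is a form of degree $d$ in the $\kappa$ entries of $B$, so $\dim\U\le s\binom{\kappa+d-1}{d}$. Let $\Sigma(\U)$ be the cone of sums of functions $\|u\|^2$ with $u\in\U$. We claim that
\begin{equation}\label{eq:sosU}
\C_k^*=\{q\in H_k\mid f_q\in\Sigma(\U)\}.
\end{equation}
The inclusion ``$\subseteq$'' follows from \eqref{eq:compat} and Lemma~\ref{lem:factor}. Conversely, if $f_q\in\Sigma(\U)$, then $Z[q]=f_q(I,Z)\ge0$ for all $Z\in T$, and hence for all $Z\in\C_k$.

Let $\U'$ be the set of $u\in\U$ such that $f_q-\|u\|^2\in\Sigma(\U)$ for some $q$. It is a subspace by the parallelogram law, and it is stable under $A\mapsto BA$. Every representation of some $f_q$ as an element of $\Sigma(\U)$ uses only elements of $\U'$. Let $U(A,Z)$ be the matrix whose $p$ rows form a basis of $\U'$. By \eqref{eq:sosU},
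\[
\mathcal P=\{(q,G)\in H_k\times\Sym^p\mid f_q=\langle G,UU^\top\rangle\}
\]
is a lift of $\C_k^*$. It is strict: adding the forms $q$ associated with the basis elements gives a pair with $G\succeq I$.

There is a unique matrix $\rho(B)$ with $U(BA,Z)=\rho(B)U(A,Z)$ for all $(A,Z)$. Uniqueness gives $\rho(I)=I$ and $\rho(BB')=\rho(B)\rho(B')$. The entries of $\rho(B)$ are forms of degree $d$, because those of $U(BA,Z)$ are forms of degree $d$ in $B$ and the rows of $U$ are linearly independent. The subspace $\mathcal P$ is stable under $(q,G)\mapsto(q^B,\rho(B)^\top G\rho(B))$. By Lemma~\ref{lem:dual},
\[
\Q=\{(Z,\Lambda)\mid Z[q]=\langle G,\Lambda\rangle\text{ for all }(q,G)\in\mathcal P\}
\]
is a lift of $\C_k^{**}=\C_k$. The stability of $\mathcal P$ shows that $\Q$ is equivariant.
\end{proof}

We next determine which compatible families can be approximated from inside by semidefinite ones.

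\begin{theorem}\label{thm:limits}
For a compatible family $(\C_k)$, the following are equivalent.
\begin{enumerate}[(i)]
\item There are semidefinite compatible families $(\C_k^{(j)})$, increasing in $j$, such that $\C_k$ is the closure of $\bigcup_j\C_k^{(j)}$ for every $k$.
\item For all $k$, $l$, $q\in\C_k^*$, and $Z\in\C_l$, the form $Z[q^A]$ is SOS in $A\in\M_{k,l}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i), and let $q\in\C_k^*$. Then $q\in(\C_k^{(j)})^*$ for all $j$. For $Z\in\C_l^{(j)}$, Lemma~\ref{lem:factor} with $\C=\C_{k+l}^{(j)}$ and $T=\{Z\}$ shows that $Z[q^A]$ is SOS. The SOS cone is closed, so the same holds for all $Z\in\C_l$.

Assume (ii). Choose a sequence of pairs $(l^i,Z_i)$ with $Z_i\in\C_{l^i}$ such that $\{Z_i\mid l^i=l\}$ is dense in $\C_l$ for every order $l$. Put
\[
\mathcal D_k^{(j)}=\{q\in H_k\mid Z_i[q^A]\text{ is SOS in }A\in\M_{k,l^i}\ (i=1,\dots,j)\}.
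\]
These cones have lifts and decrease in $j$. They are stable under $q\mapsto q^B$, since a linear substitution preserves SOS forms. Hence the cones $\C_k^{(j)}=(\mathcal D_k^{(j)})^*$ form semidefinite compatible families that increase in $j$. By (ii), $\C_k^*\subseteq\mathcal D_k^{(j)}$, so $\C_k^{(j)}\subseteq\C_k$. Taking $A=I$ shows that $Z_i\in\C_{l^i}^{(j)}$ for $i\le j$. This gives (i).
\end{proof}

\begin{example}[the BD-type cone is not such a limit]
Let $N=d=2$. The BD-type cones form a compatible family, since $\langle S,AXA^\top\rangle=\langle A^\top SA,X\rangle$. Let $b(u,v)$ be Choi's biquadratic form on $\R^3\times\R^3$, which is nonnegative but not SOS~\cite{Choi1975}. Define $Z_b\in H_{(3,3)}^*$ by
\[
Z_b[(u^\top X_1u)(v^\top X_2v)]=b(u,v)
\]
and by $Z_b=0$ on forms that involve only one block. Let $Z'$ be the sum of $\delta_{\Diag(S,O)}+\delta_{\Diag(O,S)}$ over a basis of $\Sym^3$ consisting of positive semidefinite matrices $S$. Then $Z'[xx^\top]\succ O$, so $Z=Z_b+cZ'$ lies in $\DNN_{\rm BD}(\K_{(3,3)})$ for large $c$. The form $q=X_1X_2\in H_{(1,1)}$ is nonnegative on $\DNN_{\rm BD}(\R^2_+)$, but $Z[q^A]=b(u,v)$ for $A=\Diag(u^\top,v^\top)$. So condition (ii) fails.
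\end{example}

\section{Three Special Settings}\label{sec:special}
\subsection{When $\K$ is a single positive semidefinite cone}
Let $N=1$ and $d=2$. For an integer $r\ge2$, define
\[
\DNN_r(\Sym^k_+)=\{Z\in H_k^*\mid O\preceq Z[\vect(X)\vect(X)^\top]\preceq r\,Z[X\otimes X]\}.
\]
This is the dual of the cone generated by the forms
\begin{equation}\label{eq:rankgen}
\tr(BX)^2\quad\text{and}\quad q_{B,r}(X)=\tr(B^\top XBX)-\frac1r\tr(BX)^2\qquad(B\in\R^{k\times k}).
\end{equation}

\begin{lemma}\label{lem:rank}
For $r\ge2$ and $q\in H_k$, the form $q(YY^\top)$ is SOS in $Y\in\R^{k\times r}$ if and only if $q$ is a conical combination of the forms \eqref{eq:rankgen}.
\end{lemma}

\begin{proof}
Write $X=YY^\top$, and let $\Pi$ be the orthogonal projection of $\R^{r\times r}$ onto the traceless matrices. Then $q_{B,r}(X)=\|\Pi(Y^\top BY)\|_F^2$, which proves the ``if'' part.

Let $\{S_\alpha\}$ and $\{T_\beta\}$ be orthonormal bases of the traceless symmetric and the skew-symmetric matrices of order $r$, with $m_1$ and $m_2$ elements. Every quadratic form in $Y$ can be written as
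\[
g(Y)=\tr(B_0X)+\sum_\alpha\langle S_\alpha,Y^\top B_\alpha Y\rangle+\sum_\beta\langle T_\beta,Y^\top B'_\beta Y\rangle,
\]
where $B_0$ and the $B_\alpha$ are symmetric and the $B'_\beta$ are skew-symmetric. Under conjugation by the orthogonal group, the scalar, traceless symmetric, and skew-symmetric matrices are pairwise inequivalent, absolutely irreducible representations. By Schur orthogonality, the average of $g(YQ)^2$ over orthogonal $Q$ is
\[
\tr(B_0X)^2+\frac1{m_1}\sum_\alpha q_{B_\alpha,r}(X)+\frac1{m_2}\sum_\beta q_{B'_\beta,r}(X).
\]
Averaging an SOS representation thus shows that $q$ agrees with a conical combination of the forms \eqref{eq:rankgen} at every $X=YY^\top$. As $r\ge2$, these points include all matrices $uu^\top+vv^\top$. By polarization, the two quadratic forms are equal.
\end{proof}

For a cone $\C\subseteq H_l^*$ and $k\le l$, let $\C|_k$ be the closure of $[I_k,O]\cdot\C$. It is the relaxation that $\C$ induces on a principal submatrix of order $k$.

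\begin{theorem}\label{thm:rank}
Let $N=1$, $d=2$, and $r\ge2$.
\begin{enumerate}[(i)]
\item Let $\C\subseteq H_{k+r}^*$ be a cone with a lift that is invariant under invertible congruences and contains $\delta_X$ for all $X\succeq O$ of rank at most $r$. Then $\DNN_r(\Sym^k_+)\subseteq\C|_k$.
\item The cones $\DNN_r(\Sym^k_+)$ form the tightest semidefinite compatible family that contains $\delta_X$ for all $X\succeq O$ of rank at most $r$.
\item Let $l>2k$, and let $\C\supseteq\CP(\Sym^l_+)$ have a lift and be invariant under invertible congruences. Then
\[
Z+\frac{Z[\tr (X^2)]}{l-2k}\,\delta_I\in\C|_k\quad\text{for all }Z\in\DNN_{\rm Kr}(\Sym^k_+).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $q\in(\C|_k)^*$, so that $q^{[I,O]}\in\C^*$. By invariance, $q^B\in\C^*$ for all $B\in\R^{k\times(k+r)}$ of rank $k$, and by continuity for all $B$. Lemma~\ref{lem:factor} with $T=\{\delta_{I_r}\}$ shows that $q(YY^\top)$ is SOS on $\R^{k\times r}$. By Lemma~\ref{lem:rank}, $q$ is nonnegative on $\DNN_r(\Sym^k_+)$.

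(ii) The substitution $X\mapsto AXA^\top$ replaces $B$ by $A^\top BA$ in \eqref{eq:rankgen}, so the family is compatible. It contains the required $\delta_X$ by Lemma~\ref{lem:rank}. It is the tightest such family by (i).

(iii) Put $r=l-k$, $t=Z[\tr(X^2)]$, and $\epsilon=t/(r-k)$. The matrix $Z[\vect(X)\vect(X)^\top]$ is positive semidefinite with trace $t$, and $\vect(I)\vect(I)^\top\preceq kI$. Hence
\[
(Z+\epsilon\delta_I)\bigl[r\,X\otimes X-\vect(X)\vect(X)^\top\bigr]\succeq(r\epsilon-t-k\epsilon)I=O.
\]
So $Z+\epsilon\delta_I\in\DNN_r(\Sym^k_+)$, and (i) applies.
\end{proof}

Part (iii) concerns a single order $l$. It says that invariance alone allows a gain of only $O(1/l)$ over the Kronecker-type cone on submatrices of a fixed order. The next example shows that this rate is attained.

\begin{example}[an element of $\DNN_{\rm Kr}(\Sym^3_+)$ that is in no $\DNN_r(\Sym^3_+)$]\label{ex:strict}
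Let $J=\Diag(1,1,-1)$ and $v_i=(\cos(2\pi i/5),\sin(2\pi i/5),1)$. Put
\[
Z_0=\sum_{i=1}^5\delta_{v_iv_i^\top},\qquad Z_1=\delta_{\Diag(1,1,0)}-\delta_{\Diag(1,0,0)}-\delta_{\Diag(0,1,0)} .
\]
For symmetric $B$, both $Z_0[\tr(BX)^2]$ and $Z_0[\tr(BXBX)]$ equal $\sum_i(v_i^\top Bv_i)^2$. This sum vanishes exactly for $B\in\R J$, because the five points determine their conic.

Let $Z=cZ_0+Z_1$ with $c$ large. Since $Z_1[\tr(JX)^2]=2$, the form $B\mapsto Z[\tr(BX)^2]$ is positive definite on $\Sym^3$. Since $Z_1[XJX]=O$, the matrix $J$ is in the kernel of the form $B\mapsto Z[\tr(BXBX)]$, which is therefore positive semidefinite on $\Sym^3$. For skew-symmetric $B$, we have $Z[\tr(B^\top XBX)]=2B_{12}^2$. There are no cross terms between symmetric and skew-symmetric matrices, so $Z\in\DNN_{\rm Kr}(\Sym^3_+)$.

On the other hand,
\[
(Z+\epsilon\delta_I)[q_{J,r}]=-\frac2r+\epsilon\Bigl(3-\frac1r\Bigr).
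\]
Thus $Z+\epsilon\delta_I\in\DNN_r(\Sym^3_+)$ requires $\epsilon\ge2/(3r-1)$.
\end{example}

For $l>6$, the cone $\C=\DNN_l(\Sym^l_+)$ satisfies the assumptions of Theorem~\ref{thm:rank}(iii), and $\C|_3=\DNN_l(\Sym^3_+)$. Hence the rate $1/l$ cannot be improved, and compatibility between different orders cannot be dropped from Theorem~\ref{thm:main}. Moreover, $q_{J,3}(W^2)$ is SOS by Lemma~\ref{lem:rank}, so $\DNN_{\rm NN}(\Sym^3_+)\subsetneq\DNN_{\rm Kr}(\Sym^3_+)$. By Theorem~\ref{thm:main}, the NN-type cones do not form a compatible family.

\subsection{When $\K$ is a direct product of second-order cones}
Let $d=2$ and $\K=\prod_h\Lor^{n_h}\subseteq\R^n$, where
\[
\Lor^m=\{(x_0,\dots,x_{m-1})\mid x_0\ge\|(x_1,\dots,x_{m-1})\|\}.
\]
An orthant is included as a product of copies of $\Lor^1=\R_+$. Put
\[
\SEP(\K)=\cone\{uv^\top+vu^\top\mid u,v\in\K\}.
\]
A linear map $\phi\colon\R^n\to\E_k$ with $\phi(\K)\subseteq\K_k$ is a linear matrix inequality valid on $\K$. Through $\phi$, a relaxation $(\C_k)$ induces the relaxation
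\[
\C_\phi=\{Z\in\Sym^n\mid \text{the functional }q\mapsto Z[q\circ\phi]\text{ belongs to }\C_k\}
\]
of $\CP(\K)$. We use the following result of Hildebrand.

\begin{lemma}[{\cite[Theorem~1]{Hildebrand2005}}]\label{lem:hild}
Let $m,m'\ge2$. Up to automorphisms of $\Lor^m$ and $\Lor^{m'}$, every extreme ray of $\{P\in\R^{m\times m'}\mid P\Lor^{m'}\subseteq\Lor^m\}$ is generated either by $uv^\top$ with $u\in\Lor^m$ and $v\in\Lor^{m'}$, or by the rectangular identity matrix.
\end{lemma}

If $\min\{m,m'\}=1$, only the first type occurs. The Clifford construction below is also due to Hildebrand~\cite{Hildebrand2007}; we include the short argument in the real form that we need.

\begin{theorem}\label{thm:soc}
For every semidefinite compatible relaxation $(\C_k)$ and every $\phi$ as above, $\C_\phi\supseteq\Sym^n_+\cap\SEP(\K)$. Equality holds for the Kronecker-type cone and a suitable $\phi$. Moreover,
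\[
\DNN_{\rm NN}(\K)\subseteq\Sym^n_+\cap\SEP(\K)\subseteq\DNN_{\rm BD}(\K).
\]
\end{theorem}

\begin{proof}
If $Z\in\SEP(\K)$, then $Z[\phi(x)\otimes\phi(x)]$ is a sum of matrices $\phi(u)\otimes\phi(v)\succeq O$. Theorem~\ref{thm:main} now gives the first assertion.

Let $p=1+\max_hn_h$. Take pairwise anticommuting real symmetric matrices $\gamma_1,\dots,\gamma_p$ with $\gamma_i^2=I$, and put $\gamma_0=I$. They are pairwise orthogonal and have equal norms. For $x\in\R^m$ with $m<p$, let $\gamma(x)=\sum_{i<m}x_i\gamma_i$. Then $\gamma(x\circ x)=\gamma(x)^2$. Let $\phi$ apply $\gamma$ to each factor of $\K$.

Each automorphism of $\Lor^m$ acts on $\gamma(x)$ by a congruence. Indeed, the automorphism group is generated by the quadratic representations of interior points $a$ and by the reflections along unit vectors $u$ with $u_0=0$~\cite{FK1994}. These act by congruence with $\gamma(a)$ and $\gamma(u)\gamma_p$, respectively. Hence the cone
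\[
\mathcal W=\Bigl\{W\in\R^{m\times m'}\Bigm| \widehat W:=\sum_{i,j}W_{ij}\gamma_i\otimes\gamma_j\succeq O\Bigr\}
\]
is invariant under the automorphisms of $\Lor^m$ and $\Lor^{m'}$. Let $W\in\mathcal W$. Pairing $\widehat W$ with $\gamma(u)\otimes\gamma(v)$ gives $u^\top Wv\ge0$ for $u\in\Lor^m$ and $v\in\Lor^{m'}$. Pairing it with $\vect(I)\vect(I)^\top$ gives $\sum_iW_{ii}\ge0$. By Lemma~\ref{lem:hild} and duality, $W$ lies in the closed cone generated by the matrices $uv^\top$ with $u\in\Lor^m$ and $v\in\Lor^{m'}$.

Now let $(\C_k)$ be the Kronecker-type family and $Z\in\C_\phi$. Then $Z\succeq O$ because $\phi$ is injective, and every block of $Z$ lies in the corresponding cone $\mathcal W$. As $Z$ is symmetric, $Z\in\SEP(\K)$. This proves the equality.

Since $\phi(w\circ w)=\phi(w)^2$, the proof of Proposition~\ref{prop:chain} gives $\DNN_{\rm NN}(\K)\subseteq\C_\phi$. The last inclusion follows from the self-duality of $\K$.
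\end{proof}

The last assertion confirms \cite[Conjecture~5.1]{NN}. The cone $\Sym^n_+\cap\SEP(\K)$ has a lift of polynomial size by \cite{Hildebrand2011}. Burer and Anstreicher~\cite{BA2026} recently used separability constraints of this kind to strengthen Shor relaxations.

\subsection{When the cone of separable states is relaxed}
Proposition~\ref{prop:rescale} also applies to complex matrices. For a Hermitian matrix $\sigma$ on $\mathbb C^a\otimes\mathbb C^b$, let $\sigma^\Gamma$ be its transpose in the second factor. The matrix is \emph{PPT} if $\sigma\succeq O$ and $\sigma^\Gamma\succeq O$. The PPT cones satisfy all assumptions of the following theorem.

\begin{theorem}\label{thm:ppt}
For all $a,b\ge1$, let $\C_{a,b}$ be a closed convex cone of Hermitian matrices on $\mathbb C^a\otimes\mathbb C^b$ that contains all product states. Suppose that
\[
(A\otimes B)\,\C_{a',b'}\,(A\otimes B)^*\subseteq\C_{a,b}\quad\text{for all }A\in\mathbb C^{a\times a'},\ B\in\mathbb C^{b\times b'}
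\]
and all dimensions. If $\C_{a+1,b+1}$ has a lift, then $\C_{a,b}$ contains every PPT matrix.
\end{theorem}

\begin{proof}
Let $W$ be in the dual of $\C_{a,b}$, and regard $f(u,v)=(u\otimes v)^*W(u\otimes v)$ as a real polynomial. Let $\Phi(u,v)=\psi\psi^*\in\C_{a+1,b+1}$, where $\psi=[u;1]\otimes[v;1]$. For $A=[\lambda I,-\lambda u_0]$ and $B=[\lambda I,-\lambda v_0]$, the matrix $(A\otimes B)^*W(A\otimes B)$ lies in the dual of $\C_{a+1,b+1}$. Its pairing with $\Phi(u,v)$ is $f(\lambda(u-u_0),\lambda(v-v_0))$. By Proposition~\ref{prop:rescale}, $f$ is SOS.

Since $f$ is homogeneous of degree two in each of $u$ and $v$, each square is that of a real bilinear form $\operatorname{Re}(\alpha^*(u\otimes v)+\beta^*(u\otimes\bar v))$. Averaging over the phases of $u$ and $v$ leaves $f$ unchanged and turns this square into $(|\alpha^*(u\otimes v)|^2+|\beta^*(u\otimes\bar v)|^2)/2$. Hence $W=W_1+W_2^\Gamma$ with $W_1,W_2\succeq O$. It follows that $\tr(W\sigma)\ge0$ for every PPT matrix $\sigma$.
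\end{proof}

Fawzi~\cite{Fawzi2021} showed that the separable cone itself has no lift unless it equals the PPT cone. Theorem~\ref{thm:ppt} shows that a semidefinite family of criteria compatible with local filtering cannot detect even one entangled PPT state.

\section{Conclusion}\label{sec:conclusion}
Over direct products of real positive semidefinite cones, semidefinite representability and compatibility with congruences single out one tightest GDNN cone, the Kronecker-type cone. It has blocks of linear order and is at least as tight as the ZVP- and BD-type cones. Any semidefinite relaxation that improves on it, as the NN-type cone does, must depend on a choice of coordinates or on the ambient order. This does not prevent a hierarchy from converging on a fixed instance, or a method from adapting its coordinates to the instance.

Three questions remain open. First, for a single order, Theorem~\ref{thm:rank} controls invariant relaxations only on principal submatrices, and we do not know whether a tightest invariant semidefinite relaxation of $\CP(\Sym^l_+)$ exists for $l\ge3$. Second, Theorem~\ref{thm:soc} covers relaxations over second-order cones that are induced by linear matrix inequalities without auxiliary variables. It would be interesting to have a counterpart that assumes only compatibility with maps between second-order cones. Third, our arguments do not address the exceptional symmetric cone, which does not belong to a sequence of matrix cones of growing order.

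\end{document}
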